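\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\dng}{{\sim}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\cont}{2^{\aleph_0}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\und}{\mathrm{und}}

\title{The Number of Regular Models of Logic Programs with Function Symbols:\\ A Dichotomy, a Graphical Classification and an Independence Result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With function symbols, a finite normal logic program can have infinitely many regular models.
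We determine which numbers occur, through three main results.
1) A countable normal program has either countably many or continuum many regular models.
2) For finite programs, the families of sets of integers that can be represented one-to-one by regular models are exactly the non-empty $\Sigma^1_1$ families. For non-trivial (i.e.\ not 2-valued) regular models, and for L-stable models, they are exactly the $\Sigma^1_2$ families.
3) For every finite signed graph, we list the possible numbers of models of these three kinds, over the finite programs whose predicate dependency graph it contains.
In particular, one finite program has exactly as many non-trivial regular models as there are constructible reals. Hence, if ZFC is consistent, it does not decide whether the dichotomy holds for non-trivial regular models.
We also give a function-free program that has, over a countably infinite domain, exactly $\aleph_1$ regular models up to isomorphism.
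The proofs combine stable trap spaces with descriptive set theory.

\smallskip\noindent\textbf{\textit{Keywords:}} logic programming, regular model, L-stable model, trap space, dependency graph, model counting, analytical hierarchy
\end{abstract}

\section{Introduction}

How many intended models a normal logic program has, and what its dependency graph says about this number, are among the oldest questions on the semantics of negation.
A stratified program has a single stable model~\cite{GL88,VRS91}, and a program with no negative cycle between its predicates has at least one~\cite{Kun89,Fag94}.
For stable models the picture is complete even with function symbols.
Marek, Nerode and Remmel~\cite{MNR94} showed that the stable models of finite programs correspond to the branches of recursive trees (see also~\cite{Sch95}). There are therefore countably many or continuum many of them.

Regular models~\cite{YY94} are the stable partial models~\cite{Prz90} that cannot be made more defined.
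Unlike stable models they always exist, and they are the counterpart of preferred extensions in argumentation~\cite{Dun95}.
Among them, the L-stable models~\cite{ELS97} have an inclusion-minimal set of undefined atoms.
Both definitions quantify over all stable partial models, so the tree description is no longer available.

Trinh, Benhamou, Soliman and Fages~\cite{TBSF24} studied three questions for finite ground programs: when a \emph{non-trivial} (not 2-valued) regular model exists, when the regular model is unique, and how many regular models there are.
Their main tool is the identification of regular models with minimal stable trap spaces.
They suggested removing the finiteness assumption.
Their later work treats Datalog with negation~\cite{TBSF25} and extends trap spaces to arbitrary programs~\cite{TSFB26}. The latter paper shows, for instance, that a program with no L-stable model has infinitely many regular models.
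As far as we know, the possible infinite numbers of such models have not been determined.

In this paper we determine them, and find that regular models and non-trivial regular models behave very differently.
Our first result is that a countable program has countably many or continuum many regular models (Theorem~\ref{th:dichotomy}).
The second is an analogue of the Marek--Nerode--Remmel theorem. Regular models of finite programs represent one-to-one exactly the non-empty $\Sigma^1_1$ families, whereas non-trivial regular models and L-stable models represent exactly the $\Sigma^1_2$ families (Theorem~\ref{th:representation}).
The third is a classification of the possible numbers of models by the cycles of the predicate dependency graph (Theorem~\ref{th:classification}).
If this graph has a negative cycle, then the number of non-trivial regular models, or of L-stable models, can be the number of constructible reals. Consistently with ZFC, this number lies strictly between $\aleph_0$ and $\cont$ (Corollary~\ref{cor:independence}).
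We also obtain the exact complexity of the existence and unicity questions, and a function-free program with exactly $\aleph_1$ regular models up to isomorphism over a countably infinite domain.

Several ideas are borrowed.
The dichotomy can be seen as an application of the open graph dichotomy for analytic sets~\cite{Fen93}, and our proof follows that of Harrison's effective perfect set theorem (see~\cite{Sac90}).
A similar contrast between a space of maximal objects and its subsets is known for maximal filters of countable posets~\cite{Mum06,MS10}.
Our gated choices are infinite versions of the reductions used for finite argumentation frameworks~\cite{DB02}.
The closest complexity results we know are the $\Pi^1_2$ expressiveness of \emph{disjunctive} programs with function symbols~\cite{EG97}, and the $\Sigma^1_1$ and $\Pi^1_1$ completeness results for admissible, complete and stable extensions of infinite frameworks~\cite{AS24}.

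Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:equations} links programs to systems of three-valued equations.
Section~\ref{sec:results} contains the main results, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We work in ZFC. \emph{Countable} includes finite, and CH is the statement $\cont=\aleph_1$.

\subsection{Normal logic programs}

A \emph{program} is a countable set of rules
\[a\leftarrow a_1,\dots,a_m,\dng b_1,\dots,\dng b_k\qquad(m,k\in\N)\]
over a countable first-order alphabet.
It is \emph{finite} if it has finitely many rules and a finite alphabet, which may contain function symbols.
It is \emph{negative} if $m=0$ in all rules.
Semantic notions refer to the ground instantiation, and $H$ denotes the Herbrand base.
A program is \emph{over $\{0,s\}$} if its ground terms are $0,s(0),s(s(0)),\dots$, which we identify with $\N$.

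\subsubsection{Stable partial models}

For $S\subseteq H$, the reduct $P^S$ is obtained by deleting the ground rules that have a negated atom in $S$, and then deleting all remaining negated atoms.
Let $\Gamma(S)$ be the least model of $P^S$.
The operator $\Gamma$ reverses inclusion.

An \emph{interpretation} is a map $I\colon H\to\{\tv,\fv,\uv\}$.
Let $T$ be its set of true atoms and $U$ its set of non-false atoms, and put $\und(I)=U\setminus T$.
We identify $I$ with the non-empty interval $[T,U]=\{S: T\subseteq S\subseteq U\}$.
Thus $I\subseteq J$ means that $I$ agrees with $J$ wherever $J$ is defined; this is the order $\leq_s$ of~\cite{TBSF24}.
Two interpretations are disjoint iff some atom is true in one and false in the other.

\begin{definition}
An interpretation $[T,U]$ is a \emph{stable partial model} if $T=\Gamma(U)$ and $U=\Gamma(T)$.
A stable partial model $I$ is \emph{stable} if it is 2-valued, \emph{regular} if it is $\subseteq$-minimal among stable partial models, and \emph{L-stable} if $\und(I)$ is $\subseteq$-minimal among their sets of undefined atoms.
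A regular model is \emph{non-trivial} if it is not stable.
\end{definition}

Formulas are evaluated in Kleene's logic. Negation exchanges $\tv$ and $\fv$ and fixes $\uv$. With the order $\fv<\uv<\tv$, the symbols $\wedge,\forall$ denote minima and $\vee,\exists$ denote maxima.
In a \emph{supported partial model}, the value of each atom is the maximum of the values of the bodies of its ground rules ($\fv$ if it has none).

\subsubsection{Dependency graphs}

The \emph{ground dependency graph} $\dg(P)$ has vertex set $H$.
For each ground rule as above, it has a positive arc from each $a_i$ to $a$ and a negative arc from each $b_j$ to $a$.
The \emph{predicate dependency graph} is defined in the same way on predicate symbols.
A finite program is \emph{on} a signed directed graph $G$ if its predicate dependency graph is a subgraph of $G$; arities and function symbols are unrestricted.
A cycle, possibly a loop, is \emph{negative} if its number of negative arcs is odd, and \emph{positive} otherwise.
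A program is \emph{tight} if there is no infinite sequence $c_0,c_1,\dots$ of ground atoms, repetitions allowed, with a positive arc from each $c_{i+1}$ to $c_i$.

The next lemma is the three-valued form of Fages' theorem~\cite{Fag94}.

\begin{lemma}\label{lem:tight}
The stable partial models of a tight program are its supported partial models.
\end{lemma}
\begin{proof}
By well-founded induction, the immediate consequence operator of each reduct has only one fixed point.
So $T=\Gamma(U)$ iff $T$ is the set of heads of the rules whose body is true in $[T,U]$.
Likewise, $U=\Gamma(T)$ iff $U$ is the set of heads of the rules whose body is not false.
\end{proof}

\subsubsection{Stable trap spaces}

A \emph{stable trap space}, or just \emph{trap space}, is an interpretation $[T,U]$ that $\Gamma$ maps into itself.
Equivalently, $T\subseteq\Gamma(U)$ and $\Gamma(T)\subseteq U$.
The characterization of regular models below is from~\cite{TBSF24,TSFB26}. We include a proof for completeness.

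\begin{lemma}\label{lem:trap}
The regular models of a program are its minimal trap spaces, and every trap space contains one.
A trap space that meets a regular model contains it. In particular, distinct regular models are disjoint.
\end{lemma}
\begin{proof}
A non-empty intersection of trap spaces is a trap space.
A chain of intervals $[T_i,U_i]$ has the non-empty intersection $[\bigcup T_i,\bigcap U_i]$.
By Zorn's lemma, every trap space contains a minimal one.

If $[T,U]$ is a trap space, then $\Gamma$ maps it into $[\Gamma(U),\Gamma(T)]\subseteq[T,U]$, so this smaller interval is also a trap space.
Hence minimal trap spaces are stable partial models.
As all stable partial models are trap spaces, the minimal members of the two families coincide.
Finally, if a trap space $J$ meets a minimal trap space $I$, then $I\cap J=I$.
\end{proof}

Since $[\emptyset,H]$ is a trap space, regular models exist.
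The lemma also shows that the L-stable models are the regular models whose set of undefined atoms is minimal among regular models.

\begin{example}
Let $P_1=\{p(v)\leftarrow\dng q(v);\ q(v)\leftarrow\dng p(v);\ p(s(v))\leftarrow\dng q(v)\}$, over $\{0,s\}$.
In its stable partial models, $q$ is the negation of $p$, and the values of $p(0),p(1),\dots$ form an arbitrary non-decreasing sequence.
The regular models are the 2-valued sequences of this kind, so there are $\aleph_0$ of them.
Without the last rule there are $\cont$.
\end{example}

\subsection{The analytical hierarchy}

We identify $2^\N$ with the power set of $\N$. Interpretations are viewed as points of $3^\N$ through an enumeration of $H$, padded with false atoms if $H$ is finite.
An \emph{arithmetical} formula is a first-order formula over $\N$ with primitive recursive relations, and with unary predicates for set variables.
A set is $\Sigma^1_1$, $\Pi^1_1$ or $\Sigma^1_2$ if it is defined by $\exists Y\,\theta$, $\forall Y\,\theta$ or $\exists Z\,\forall Y\,\theta$ respectively, where $\theta$ is arithmetical and $Y,Z$ range over $2^\N$.
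It is $\Delta^1_1$, or \emph{hyperarithmetical}, if it is both $\Sigma^1_1$ and $\Pi^1_1$.
No set parameter is allowed unless we say \emph{relative to} one.

An atom belongs to $\Gamma(S)$ iff it has a finite derivation whose negated atoms avoid $S$.
So, uniformly for finite programs, the sets of trap spaces and of stable partial models are arithmetical. The sets of regular, non-trivial regular and L-stable models are then $\Pi^1_1$.
For an arbitrary program, the same holds relative to a code of its ground instantiation.

Let $L$ be G\"odel's constructible universe. We put
\[\lambda=|2^\N\cap L|=|\omega_1^L|\qquad\text{and}\qquad \mathcal{K}=\{1,2,3,\dots\}\cup\{\aleph_0,\cont\}.\]
The cardinal $\lambda$ is $\aleph_0$ or $\aleph_1$.

\section{Normal logic programs and three-valued equations}\label{sec:equations}

It is convenient to specify programs by first-order equations.

\begin{definition}
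A \emph{system} consists of finitely many predicates, its \emph{unknowns}, and one equation $p(\bar v)\equiv\varphi_p(\bar v)$ for each unknown $p$.
Here $\varphi_p$ is a first-order formula over $\N$ in the unknowns and in primitive recursive relations, the latter being 2-valued.
A \emph{solution} is a three-valued interpretation of the unknowns under which the two sides of each equation always have the same value.
It is \emph{minimal} if it is $\subseteq$-minimal among solutions.
\end{definition}

\begin{lemma}\label{lem:compile}
From a system one can compute a finite negative program over $\{0,s\}$ such that restriction to the unknowns is an order isomorphism from the stable partial models onto the solutions.
A model is 2-valued iff its restriction is.
If the system mentions only its unknowns, then the program is function-free and constant-free, and the statement holds over every countably infinite domain.
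\end{lemma}
\begin{proof}
Define the graphs of the required primitive recursive functions by the usual Horn rules.
For instance, a recursion step reads $G_f(s(n),\bar v,y)\leftarrow G_f(n,\bar v,z),G_h(n,\bar v,z,y)$.
Define each primitive recursive relation from its characteristic function.
The ground dependency relation of these rules is well-founded, so their only supported partial model is the intended one.

Write the formulas with $\neg,\wedge,\exists$ only.
For each occurrence of a subformula $\psi$, take a new predicate $q_\psi$ whose arguments are the free variables of $\psi$.
Omitting arguments, add the rules
\[q_\psi\leftarrow\psi\ \ (\psi\text{ atomic}),\qquad q_{\neg\psi}\leftarrow\dng q_\psi,\qquad q_{\psi\wedge\psi'}\leftarrow q_\psi,q_{\psi'},\qquad q_{\exists w\psi}\leftarrow q_\psi,\qquad p\leftarrow q_{\varphi_p}.\]
In a supported partial model, $q_\psi$ has the value of $\psi$.
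Hence restriction is a bijection from the supported partial models onto the solutions.
Kleene evaluation is monotone for $\subseteq$ and is 2-valued on 2-valued interpretations, so this bijection has the stated properties.

Finally, replace each positive body atom $r(\bar t)$ by $\dng r'(\bar t)$, where $r'$ is new, and add $r'(\bar v)\leftarrow\dng r(\bar v)$.
This only adds negated copies of atoms to the supported partial models.
The program is now negative, and Lemma~\ref{lem:tight} applies.
\end{proof}

We use three devices in systems.
\begin{itemize}
\item The sentence $\Tot(x)$ is $\forall\bar v\,(x(\bar v)\vee\neg x(\bar v))$. It is true iff $x$ is 2-valued.
\item We write $p\Leftarrow\psi$ for the equation $p\equiv\psi\vee\neg p$. It holds iff either $p$ and $\psi$ are both true, or $p$ is undefined and $\psi$ is not true. In particular $p$ is never false.
\item An unknown $x$ is \emph{free} if its equation is $x(\bar v)\equiv x(\bar v)$. It is \emph{gated} by a nullary unknown $g$ if its equation is $x(\bar v)\equiv(x(\bar v)\wedge g)\vee\neg g$. A gated unknown is unconstrained when $g$ is true, and is undefined everywhere when $g$ is undefined.
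\end{itemize}

The next lemma shows that minimality can select a canonical witness for a property. This is what makes our representations one-to-one.
A formula is \emph{positive in $e$} if it is built by $\wedge,\vee,\exists,\forall$ from atoms of $e$ and from formulas without $e$.

\begin{lemma}\label{lem:witness}
Let $\beta(x,e,\bar v)$ be a formula and $\chi(x,e)$ a sentence, both positive in $e$.
For a relation $X$, let $E_X$ be the greatest fixed point of $E\mapsto\{\bar v:\beta(X,E,\bar v)\}$, and let $A=\{X:\chi(X,E_X)\}$.
Consider the system
\[x\text{ gated by }g,\qquad g\Leftarrow\Tot(x)\wedge\chi(x,e),\qquad e(\bar v)\Leftarrow g\wedge\beta(x,e,\bar v).\]
If $A=\emptyset$, it has exactly one solution.
Otherwise its minimal solutions are the interpretations $I_X$ with $X\in A$, in which $g$ is true, $x$ is $X$, and $e$ is true on $E_X$ and undefined elsewhere.
\end{lemma}
\begin{proof}
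If $g$ is undefined in a solution, then so are $x$ and $e$, everywhere.
This everywhere undefined interpretation is indeed a solution.

Suppose that $g$ is true.
Then $x$ is a 2-valued relation $X$, and $e$ is true on some set $E$ and undefined elsewhere.
In such an interpretation, a formula positive in $e$ is true iff it holds classically of $X$ and $E$.
The equations therefore say exactly that $E$ is a fixed point and that $\chi(X,E)$ holds.
In that case $E\subseteq E_X$, so $X\in A$ by positivity, and $I_X$ is contained in the given solution.
Conversely, each $I_X$ with $X\in A$ is a solution, and these solutions are pairwise disjoint.
\end{proof}

We now control the dependency graphs.
Call two programs \emph{equivalent} if there is a bijection between their stable partial models that preserves, in both directions, the order $\subseteq$, 2-valuedness, and inclusion between sets of undefined atoms.
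Equivalent programs have the same numbers of regular, non-trivial regular and L-stable models.
Part~(b) below adapts the unwinding of paradoxes~\cite{Coo04} and an example of Fages~\cite{Fag94}.

\begin{lemma}\label{lem:graphs}
Let $Q$ be a finite negative program over $\{0,s\}$.
\begin{enumerate}
\item[(a)] If $G$ has a negative cycle, then $Q$ is equivalent to a finite program on $G$.
\item[(b)] $Q$ is equivalent to a finite program whose ground dependency graph has no cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write the cycle as $p_0\to\dots\to p_{m-1}\to p_0$ with the last arc negative.
Give each $p_j$ an arity one larger than the largest arity in $Q$.
For $j<m-1$, take the \emph{copy rule} $p_{j+1}(\bar v)\leftarrow p_j(\bar v)$ or $p_{j+1}(\bar v)\leftarrow\dng p_j(\bar v)$, according to the sign of the arc.
Let $q_0,q_1,\dots$ be the predicates of $Q$.
In the rules of $Q$, replace $q_i(\bar t)$ by $p_0(s^i(0),\bar t,0,\dots,0)$ in heads, and by $p_{m-1}(s^i(0),\bar t,0,\dots,0)$ in bodies.

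The resulting program is on $G$, and it is tight because the cycle has a negative arc.
An even number of copy rules are negative, so $p_{m-1}$ agrees with $p_0$ in every supported partial model.
Atoms of $p_0$ that translate no atom of $Q$ are false.
Hence the supported partial models are those of $Q$, extended by copies, negated copies and atoms with a constant defined value.
Lemma~\ref{lem:tight} gives the equivalence.

(b) Add a last argument, the \emph{stage}, to every predicate, and write $a[n]$ for the atom $a$ at stage $n$.
Replace each rule $a\leftarrow\dng b_1,\dots,\dng b_k$ by $a[n]\leftarrow\dng b_1[s(n)],\dots,\dng b_k[s(n)]$, with $n$ a new variable.
For each predicate $p$, add $p(\bar v)[n]\leftarrow p(\bar v)[s(n)]$.
Every ground arc lowers the stage, so there is no cycle.

Let $T_n$ and $U_n$ be the parts of $T$ and $U$ at stage $n$, and let $\Gamma$ be the operator of $Q$.
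Then $[T,U]$ is a stable partial model of the new program iff, for all $n$,
\[T_n=\bigcup_{m>n}\Gamma(U_m)\qquad\text{and}\qquad U_n=\bigcup_{m>n}\Gamma(T_m).\]
These equations force $T_n$ and $U_n$ to be non-increasing in $n$.
Then $\Gamma(U_m)$ and $\Gamma(T_m)$ are non-decreasing in $m$, so the unions do not depend on $n$.
The stable partial models are thus those of $Q$, repeated at every stage.
\end{proof}

\section{Counting results}\label{sec:results}

\subsection{Preparations}

We collect the classical results that we use.
The first three also hold relative to any $a\subseteq\N$, with $L[a]$ in place of $L$.

\begin{theorem}[Kleene; see~\cite{Mos09,Sac90}]\label{th:kleene}
\leavevmode
\begin{enumerate}
\item[(a)] For $k\in\{2,3\}$, every $\Sigma^1_1$ subset of $k^\N$ is the projection of the set of infinite branches of a primitive recursive tree on $k\times\N$. There is a primitive recursive sequence of trees on $\N$ for which having an infinite branch is $\Sigma^1_1$-complete.
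\item[(b)] Two disjoint $\Sigma^1_1$ subsets of $\N$ are separated by a hyperarithmetical set.
\item[(c)] $\Pi^1_1$ relations are closed under the quantifier ``there is a hyperarithmetical $B\subseteq\N$''.
\end{enumerate}
\end{theorem}

\begin{theorem}[Novikov--Kond\^o--Addison; see~\cite{Mos09}]\label{th:kondo}
Every $\Sigma^1_2$ set $A\subseteq2^\N$ is the image of a $\Pi^1_1$ set $C\subseteq2^\N\times2^\N$ under the first projection, with this projection injective on $C$.
\end{theorem}

\begin{theorem}[G\"odel; Mansfield--Solovay; see~\cite{Jec03}]\label{th:ms}
The set $2^\N\cap L$ is $\Sigma^1_2$.
A $\Sigma^1_2$ subset of $2^\N$ or $3^\N$ that is not contained in $L$ has cardinality $\cont$.
\end{theorem}

\begin{theorem}[see~\cite{Mos09} and, for the last statement,~\cite{Bur78}]\label{th:borel}
An uncountable Borel set has cardinality $\cont$.
Every $\Pi^1_1$ set is a union of $\aleph_1$ Borel sets.
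An analytic equivalence relation on a Borel set has at most $\aleph_1$ or exactly $\cont$ classes.
\end{theorem}

A linear order is \emph{1-transitive} if any element can be sent to any other by an automorphism.

\begin{theorem}[Morel~\cite{Mor65}; see also~\cite{Ros82}]\label{th:morel}
The countable 1-transitive linear orders are the orders $\mathbb{Z}^\alpha$ and $\mathbb{Z}^\alpha\cdot\mathbb{Q}$ with $\alpha<\omega_1$.
The infinite ones form exactly $\aleph_1$ isomorphism classes.
\end{theorem}

\subsection{A dichotomy for the number of regular models}

The fact that regular models form a $\Pi^1_1$ set does not rule out intermediate cardinalities.
We work instead with trap spaces, which form an arithmetical set. The key point is that the disjointness of two of them is witnessed by a single atom.

\begin{theorem}\label{th:dichotomy}
For every countable program $P$, exactly one of the following holds.
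\begin{enumerate}
\item[(i)] Every trap space contains a 2-valued interpretation that is hyperarithmetical relative to $P$. In this case $P$ has countably many regular models, and the sets of true atoms and of false atoms of each of them are $\Sigma^1_1$ relative to $P$.
\item[(ii)] $P$ has $\cont$ regular models.
\end{enumerate}
\end{theorem}
\begin{proof}
All definability notions in this proof are relative to $P$.
Let $\mathcal{W}$ be the set of trap spaces that contain no hyperarithmetical set.
By Theorem~\ref{th:kleene}(c), $\mathcal{W}$ is $\Sigma^1_1$.

Suppose that $\mathcal{W}=\emptyset$.
There are countably many hyperarithmetical sets, and regular models are pairwise disjoint. So there are countably many regular models.
Let $I$ be one of them, and let $B\in I$ be hyperarithmetical.
By Lemma~\ref{lem:trap}, every trap space containing $B$ contains $I$.
Hence an atom is true (resp.\ false) in $I$ iff it is true (resp.\ false) in some trap space containing $B$.
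This is a $\Sigma^1_1$ condition, so (i) holds and (ii) fails.

Now suppose that $\mathcal{W}\neq\emptyset$, so that (i) fails.
We claim that every non-empty $\Sigma^1_1$ set $\mathcal{C}\subseteq\mathcal{W}$ has two disjoint members.
Let $T^*$ be the set of atoms true in some member of $\mathcal{C}$, and $F^*$ the set of atoms false in some member.
Both sets are $\Sigma^1_1$.
If the claim fails, they are disjoint, and Theorem~\ref{th:kleene}(b) gives a hyperarithmetical $B$ with $T^*\subseteq B\subseteq H\setminus F^*$.
Then $B$ belongs to every member of $\mathcal{C}$, which contradicts $\mathcal{C}\subseteq\mathcal{W}$.

Write $\mathcal{W}$ as the projection of the branches of a tree on $3\times\N$, as in Theorem~\ref{th:kleene}(a).
Call a node \emph{live} if it lies on an infinite branch.
The branches through a live node $\sigma$ project onto a non-empty $\Sigma^1_1$ subset of $\mathcal{W}$.
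By the claim, two of these branches give the values $\tv$ and $\fv$ to some atom.
Cutting them late enough, we get two live proper extensions of $\sigma$ that already assign these two values to that atom.

Iterate this splitting from the root.
Each $\xi\in2^\N$ then determines an infinite branch, hence a trap space $J_\xi$, and the $J_\xi$ are pairwise disjoint.
Each of them contains a regular model by Lemma~\ref{lem:trap}.
As there are only $\cont$ interpretations, (ii) holds.
\end{proof}

The bound $\Sigma^1_1$ in (i) is sharp.
For a primitive recursive tree $S$ on $\N$, the equation $e(\sigma)\Leftarrow\sigma\in S\wedge\exists k\,e(\sigma k)$ has a single minimal solution.
Its true atoms are the live nodes of $S$, and this set can be $\Sigma^1_1$-complete.

The theorem also applies to argumentation.
Given a countable framework, take the rule $a\leftarrow\dng b$ whenever $b$ attacks $a$, and read ``false'' as ``accepted''.
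By Lemma~\ref{lem:tight}, the stable partial models are the complete labellings.
So the framework has countably many or $\cont$ preferred extensions.

\subsection{Families represented by regular and L-stable models}

\begin{definition}
Let $P$ be a finite program whose alphabet contains $0$, $s$ and a unary predicate $x$.
A set $\mathcal{M}$ of its models \emph{represents} $A\subseteq2^\N$ if all atoms $x(n)$, $n\in\N$, are defined in every $I\in\mathcal{M}$, and $I\mapsto\{n:I(x(n))=\tv\}$ is a bijection from $\mathcal{M}$ onto $A$.
\end{definition}

By the Lusin--Souslin theorem, stable models represent only Borel sets.
We show that the other semantics go strictly further.
For an arithmetical formula $\theta(x,z,y)$, put
\[C_\theta=\{(X,Z):\theta(X,Z,Y)\text{ holds for no }Y\subseteq\N\}.\]
Every $\Pi^1_1$ subset of $2^\N\times2^\N$ has this form.

\begin{lemma}\label{lem:nontrivial}
From $\theta$ one can compute a finite negative program over $\{0,s\}$ whose non-trivial regular models are 2-valued on $x$ and $z$, and correspond bijectively to $C_\theta$ through these two predicates.
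\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:compile} to the system in which $x$ and $z$ are free, $y$ is gated by $g$, and
\[g\Leftarrow\Tot(x)\wedge\Tot(z)\wedge\Tot(y)\wedge\theta(x,z,y).\]
The solutions with $g$ true are the 2-valued triples $(X,Z,Y)$ that satisfy $\theta$.
In the other solutions, $g$ and $y$ are undefined, while $x$ and $z$ are arbitrary.

A solution of the second kind can be minimal only if $x$ and $z$ are 2-valued, say equal to $X$ and $Z$.
The solutions strictly contained in it are then the triples $(X,Z,Y)$ that satisfy $\theta$.
So it is minimal iff $(X,Z)\in C_\theta$.
\end{proof}

The next construction uses an infinite chain of improvements with no limit, as do the examples of frameworks without semi-stable extensions~\cite{CV10}.

\begin{lemma}\label{lem:lstable}
Lemma~\ref{lem:nontrivial} also holds with L-stable models in place of non-trivial regular models.
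\end{lemma}
\begin{proof}
For a non-empty $Y\subseteq\N$, let $Y^-=\{j:\min Y+1+j\in Y\}$.
The map $Y\mapsto(\min Y,Y^-)$ is a bijection from the non-empty sets onto $\N\times2^\N$.
Define
\[h(X,Z,Y)=\begin{cases}1&\text{if }Y=\emptyset,\\ \min Y+2&\text{if }Y\neq\emptyset\text{ and }\theta(X,Z,Y^-),\\ 0&\text{otherwise.}\end{cases}\]
Let $W=\{2k:k\in X\}\cup\{2k+1:k\in Z\}$ and
\[R(X,Z,Y)=\{3k:k\in W\}\cup\{3k+1:k\notin W\}\cup\{3k+2:k<h(X,Z,Y)\}.\]
Some arithmetical formula $\rho(k,x,z,y)$ defines membership in this set.
Apply Lemma~\ref{lem:compile} to the system in which $x,z,y$ are free and $r(k)\equiv\rho(k,x,z,y)$.
Then add, with new predicates $b$ and $d$, the rules
\[b\leftarrow\dng b,\qquad d(k)\leftarrow\dng b,\dng r(k).\]
In every stable partial model, $b$ is undefined, and $d(k)$ is false if $r(k)$ is true and undefined otherwise.
All values depend monotonically on $x,z,y$. The regular models therefore correspond to the 2-valued triples $(X,Z,Y)$.
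The undefined atoms of such a model are $b$ and the $d(k)$ with $k\notin R(X,Z,Y)$.
So the L-stable models are the triples for which $R(X,Z,Y)$ is $\subseteq$-maximal.

Triples with different pairs $(X,Z)$ have incomparable sets $R$.
Hence a triple is L-stable iff $Y$ maximizes $h(X,Z,\cdot)$.
If $(X,Z)\in C_\theta$, the unique maximizer is $Y=\emptyset$.
Otherwise $h(X,Z,\cdot)$ is finite and unbounded, and there is no maximizer.
\end{proof}

\begin{theorem}\label{th:representation}
Let $A\subseteq2^\N$.
\begin{enumerate}
\item[(a)] $A$ is represented by the regular models of a finite program iff $A$ is non-empty and $\Sigma^1_1$.
\item[(b)] $A$ is represented by the non-trivial regular models of a finite program iff $A$ is $\Sigma^1_2$.
\item[(c)] $A$ is represented by the L-stable models of a finite program iff $A$ is $\Sigma^1_2$.
\end{enumerate}
In each case the program can be chosen negative and over $\{0,s\}$.
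\end{theorem}
\begin{proof}
(a) Suppose that the regular models represent $A$. Then $A\neq\emptyset$.
By Lemma~\ref{lem:trap}, $X\in A$ iff some trap space makes $x(n)$ true for all $n\in X$ and false for all $n\notin X$.
So $A$ is $\Sigma^1_1$.

Conversely, let $A$ be non-empty and $\Sigma^1_1$.
By Theorem~\ref{th:kleene}(a), there are trees $S_X$ on $\N$ such that ``$\sigma\in S_X$'' is arithmetical, and $X\in A$ iff $S_X$ has an infinite branch.
Coding finite sequences by integers, let $\beta$ be $\sigma\in S_x\wedge\exists k\,e(\sigma k)$, and let $\chi$ say that $e$ holds at the root.
The greatest fixed point $E_X$ is the set of live nodes of $S_X$, so $\chi(X,E_X)$ holds iff $X\in A$.
Lemmas~\ref{lem:witness} and~\ref{lem:compile} give the program.

(b), (c) These sets of models are $\Pi^1_1$, so any family they represent is $\Sigma^1_2$.
Conversely, by Theorem~\ref{th:kondo}, a $\Sigma^1_2$ family is the one-to-one projection of some $C_\theta$.
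Apply Lemma~\ref{lem:nontrivial} or Lemma~\ref{lem:lstable}.
\end{proof}

\subsection{Graphical classification}

We can now list the numbers of models that a predicate dependency graph allows.
The first row below is classical, and so is the absence of non-trivial regular models in the second (cf.~\cite{Kun89,Fag94,Dun95}).

\begin{theorem}\label{th:classification}
Let $G$ be a finite signed directed graph.
As $P$ ranges over the finite programs on $G$, the numbers of models of $P$ range exactly over the following sets.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.38\textwidth}|c|c|c}
&regular&non-trivial regular&L-stable\\\hline
No cycle of $G$ has a negative arc&$\{1\}$&$\{0\}$&$\{1\}$\\\hline
Some cycle has a negative arc, but no cycle is negative&$\mathcal{K}$&$\{0\}$&$\mathcal{K}$\\\hline
Some cycle is negative&$\mathcal{K}$&$\mathcal{K}\cup\{0,\lambda\}$&$\mathcal{K}\cup\{0,\lambda\}$
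\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
\emph{First row.}
The program is stratified, so its well-founded model is 2-valued~\cite{VRS91}. It is then the only stable partial model~\cite{Prz90}.

\emph{Second row.}
Suppose that $[T,U]$ is a non-trivial regular model.
Among the strongly connected components of $G$ that contain the predicate of an undefined atom, choose one, $C$, that is reachable from no other.
Since no cycle is negative, $C$ splits into two parts $C_0,C_1$ such that its positive arcs stay within a part and its negative arcs join the two parts.
Let $W_i$ be the set of undefined atoms whose predicate is in $C_i$.
By the choice of $C$, in a ground rule with head in $W_i$, the undefined positive body atoms lie in $W_i$ and the undefined negated atoms lie in $W_{1-i}$.

Put $T'=T\cup W_0$ and $U'=U\setminus W_1$.
We show that $[T',U']$ is a trap space, which contradicts Lemma~\ref{lem:trap}.
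As $\Gamma$ reverses inclusion, $T\subseteq\Gamma(U')$ and $\Gamma(T')\subseteq U$.
Two facts remain to be checked.
\begin{itemize}
\item $W_0\subseteq\Gamma(U')$. We use induction on the derivation of $a\in W_0\subseteq\Gamma(T)$ in $P^T$. The negated atoms of its last rule are false or in $W_1$, hence outside $U'$. Its positive body atoms are in $T$ or are earlier members of $W_0$, hence in $\Gamma(U')$. So $a\in\Gamma(U')$.
\item $W_1\cap\Gamma(T')=\emptyset$. Otherwise take $a$ in this set with a shortest derivation in $P^{T'}$. The negated atoms of its last rule avoid $T\cup W_0$, so they are false. Its positive body atoms lie in $U\setminus W_1$, so they are true. Then $a\in\Gamma(U)=T$, a contradiction.
\end{itemize}
Thus regular, stable and L-stable models coincide. Their number is in $\mathcal{K}$ by Theorem~\ref{th:dichotomy}.

To realize $\mathcal{K}$, take a cycle $p_0\to\dots\to p_{m-1}\to p_0$ whose last arc is negative.
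Use unary predicates over $\{0,s\}$ and the copy rules from the proof of Lemma~\ref{lem:graphs}(a).
The cycle is positive, so $\dng p_{m-1}(n)$ has the value of $p_0(n)$. The following programs are all tight.
With the rule $p_0(v)\leftarrow\dng p_{m-1}(v)$, the stable models correspond to the $\cont$ subsets of $\N$.
Adding $p_0(s(v))\leftarrow\dng p_{m-1}(v)$ leaves the $\aleph_0$ upward closed subsets.
Keeping only the ground instances of these two rules with a head $p_0(n)$, $n<k-1$, leaves the $k$ upward closed subsets of a chain with $k-1$ elements.

\emph{Third row.}
The number of regular models is in $\mathcal{K}$ by Theorem~\ref{th:dichotomy}.
Each of the other two sets of models is $\Pi^1_1$.
By Theorem~\ref{th:ms}, it has cardinality $\cont$ or at most $\lambda$.
Since $\lambda\leq\aleph_1$, its cardinality is in $\mathcal{K}\cup\{0,\lambda\}$.

Conversely, each member of $\mathcal{K}\cup\{0\}$ is the cardinality of an arithmetical subset of $2^\N$, and $\lambda$ is the cardinality of the $\Sigma^1_2$ set $2^\N\cap L$.
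Apply Theorem~\ref{th:representation} and then Lemma~\ref{lem:graphs}(a).
\end{proof}

\begin{corollary}\label{cor:independence}
Let $G$ be a finite signed directed graph, and consider the statement
\begin{center}
every finite program on $G$ has countably many or $\cont$ non-trivial regular models.
\end{center}
If $G$ has no negative cycle, this statement is a theorem of ZFC.
If $G$ has a negative cycle, it is equivalent to ``CH holds or $\omega_1^L$ is countable''.
In that case, provided ZFC is consistent, it is independent of ZFC and even of ZFC $+\ \neg$CH.
The same holds for L-stable models.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:classification}, the statement fails iff $G$ has a negative cycle and $\aleph_0<\lambda<\cont$.
Adding $\aleph_2$ Cohen reals to $L$ gives $\lambda=\aleph_1<\cont$.
First collapsing $\omega_1^L$ to $\omega$ and then adding $\aleph_2$ Cohen reals gives $\lambda=\aleph_0$ and $\neg$CH (see~\cite{Jec03} for both forcings).
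\end{proof}

Theorems~\ref{th:kondo} and~\ref{th:ms} provide explicit formulas.
So there is one fixed finite program for which ZFC proves that the number of non-trivial regular models is $\lambda$, and another one for L-stable models.
Taking for $G$ a negative loop, each can be written with a single predicate symbol.

For finite ground programs, a ground dependency graph with no negative cycle excludes non-trivial regular models, and one with no positive cycle forces unicity~\cite{TBSF24}.
By Lemma~\ref{lem:graphs}(b), every value in the third row of Theorem~\ref{th:classification} is attained by a finite program whose ground dependency graph has no cycle at all.
A finiteness condition on that graph does, however, exclude intermediate cardinalities.

\begin{proposition}\label{prop:finitary}
Let $P$ be a countable program. Suppose that in $\dg(P)$ every atom has finitely many in-neighbours, and finitely many ancestors along paths of positive arcs.
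Then $P$ has countably many or $\cont$ non-trivial regular models, and countably many or $\cont$ L-stable models.
\end{proposition}
\begin{proof}
Whether $a\in\Gamma(S)$ depends only on the trace of $S$ on a finite set, namely the in-neighbours of $a$ and of its positive ancestors.
So $\Gamma$ is continuous, and the set $\mathcal{S}$ of stable partial models is compact.
For an atom $a$, the pairs $(I,J)\in\mathcal{S}^2$ with $J\subseteq I$ and $a\in\und(I)\setminus\und(J)$ form a compact set.
The non-regular members of $\mathcal{S}$ are the union, over $a$, of the first projections of these sets.
Hence the regular models, and also the non-trivial ones, form a Borel set.
For L-stable models, replace $J\subseteq I$ by $\und(J)\subseteq\und(I)$.
Theorem~\ref{th:borel} concludes.
\end{proof}

\subsection{Complexity of existence and unicity}

The same constructions place the questions of~\cite{TBSF24} at different levels of the analytical hierarchy.

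\begin{theorem}\label{th:complexity}
For finite programs, under many-one reductions:
\begin{enumerate}
\item[(a)] having a non-trivial regular model, and having an L-stable model, are both $\Sigma^1_2$-complete;
\item[(b)] having a unique regular model, and having countably many, are both $\Pi^1_1$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Both properties say that a $\Pi^1_1$ set is non-empty, so they are $\Sigma^1_2$.
Every $\Sigma^1_2$ subset of $\N$ has the form $\{n:C_{\theta_n}\neq\emptyset\}$ with $\theta_n$ computable from $n$.
Lemmas~\ref{lem:nontrivial} and~\ref{lem:lstable} give the reductions.

(b) By Lemma~\ref{lem:trap}, the regular model is unique iff any two trap spaces meet.
By Theorem~\ref{th:dichotomy}, there are countably many regular models iff every trap space contains a hyperarithmetical set.
Both conditions are $\Pi^1_1$, the second by Theorem~\ref{th:kleene}(c).
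For hardness, let $S_n$ be the $n$-th tree of the sequence in Theorem~\ref{th:kleene}(a).
Use the construction of Theorem~\ref{th:representation}(a) with $S_X=S_n$ for all $X$.
By Lemma~\ref{lem:witness}, the program has one regular model if $S_n$ has no infinite branch, and $\cont$ otherwise.
\end{proof}

\subsection{Number of regular models up to isomorphism}

Let $P$ be a finite program without function symbols or constants, instantiated over a countably infinite domain $D$.
Two models are \emph{isomorphic} if a permutation of $D$ maps one to the other.
The stable models form an invariant Borel class. Vaught's conjecture for $L_{\omega_1\omega}$ therefore predicts that they have countably many or $\cont$ isomorphism types.
For regular models, the value $\aleph_1$ occurs whatever the size of the continuum.
We use 1-transitive orders, a counterexample to Vaught's conjecture for analytic classes that is usually attributed to Kunen.
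Lemma~\ref{lem:witness} lets us certify 1-transitivity without creating new isomorphism types.

\begin{theorem}\label{th:vaught}
Over a countably infinite domain, a finite program without function symbols or constants has at most $\aleph_1$ or exactly $\cont$ regular models up to isomorphism.
Some such program has exactly $\aleph_1$.
\end{theorem}
\begin{proof}
The regular models form a $\Pi^1_1$ set and isomorphism is analytic. The first statement thus follows from Theorem~\ref{th:borel}.

For the second, let $x$ be a binary unknown, written $<$, and let $e$ have arity four.
Let $\beta(a,a',b,b')$ be the conjunction of the four formulas
\begin{gather*}
a<a'\leftrightarrow b<b',\qquad e(a',a,b',b),\\
\forall c\,\exists d\,\big(e(a,c,b,d)\wedge e(a',c,b',d)\big),\qquad
\forall d\,\exists c\,\big(e(a,c,b,d)\wedge e(a',c,b',d)\big).
\end{gather*}
Let $\chi$ say that $<$ is a strict linear order and that $\forall a\,\forall b\ e(a,a,b,b)$.
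Both formulas are positive in $e$.
Equality, which occurs in $\chi$, is supplied by the fact $\mathit{eq}(v,v)$, so Lemma~\ref{lem:compile} still yields a program without function symbols or constants.

Let $X$ be a linear order on $D$. We claim that $\chi(X,E_X)$ holds iff $X$ is 1-transitive.
Let $E$ be the set of quadruples $(a,a',\pi a,\pi a')$ with $\pi$ an automorphism of $X$.
Each of them satisfies $\beta(X,E,\cdot)$, so $E\subseteq E_X$.
Hence $\chi(X,E_X)$ holds when $X$ is 1-transitive.

Conversely, let $(a,a,b,b)\in E_X$. We build an automorphism that sends $a$ to $b$.
Consider a finite increasing map $a_i\mapsto b_i$ with $a_1<\dots<a_k$.
Its \emph{links} are the quadruples $(a_i,a_{i+1},b_i,b_{i+1})$, or the single quadruple $(a_1,a_1,b_1,b_1)$ if $k=1$.
Call the map \emph{good} if its links are in $E_X$. The map $a\mapsto b$ is good.

Given a good map and a new element $c$, choose a link that involves the one or two neighbours of $c$ among the $a_i$.
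The third conjunct of $\beta$ gives $d$ with $(a_j,c,b_j,d)\in E_X$ for each neighbour $a_j$.
By the second conjunct, $(c,a_j,d,b_j)\in E_X$ as well.
By the first, $d$ lies among the $b_i$ as $c$ lies among the $a_i$.
So the extension by $c\mapsto d$ is good.
In the same way, the fourth conjunct lets us add any element to the range.
Alternating these two steps along an enumeration of $D$ gives the automorphism, and proves the claim.

By Lemmas~\ref{lem:witness} and~\ref{lem:compile}, the regular models correspond bijectively to the 1-transitive linear orders $X$ on $D$.
The set $E_X$ and the values of all auxiliary atoms are determined by $X$, in a way that commutes with permutations of $D$.
So two regular models are isomorphic iff their orders are.
Theorem~\ref{th:morel} gives exactly $\aleph_1$ classes.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

We have determined the possible numbers of regular, non-trivial regular and L-stable models of finite normal programs with function symbols, for each predicate dependency graph.
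Regular models are countable or continuum in number, because any two of them are separated by one atom and every trap space contains one.
Non-trivial regular models and L-stable models represent all $\Sigma^1_2$ families. Once a negative cycle between predicates is allowed, their possible numbers depend on the axioms of set theory.

Two questions remain open.
First, our classification is exact for predicate dependency graphs only. For ground dependency graphs, Proposition~\ref{prop:finitary} is a sufficient condition, and we do not know which graphs force the regular or the L-stable models to form a Borel set.
Second, Theorem~\ref{th:complexity} shows that bounding the number of regular models is one level easier than finding a non-trivial one.
It would be interesting to know whether this has a counterpart for finite ground programs, for instance whether their regular models can be counted approximately in randomized polynomial time with an NP oracle.

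\end{document}
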